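# Measure-based diffusion at a fixed scale: a sharp comparison of spectral gaps

Claude

*Autonomous unpublished manuscript*

**Keywords:** Diffusion maps; Measure-based kernel; Fokker–Planck operator; Spectral gap; Poincaré inequality; Maximal correlation

## Abstract

The measure-based Gaussian correlation kernel of Bermanis, Wolf and Averbuch builds a random walk from a measure on $\mathbb R^n$. When the measure has a smooth density and the scale tends to zero, the generator of this walk is a Fokker–Planck operator. We determine how much of this description survives at a fixed scale, for an arbitrary compactly supported measure. Let $\delta$ be the spectral gap of the walk on the kernel domain $\mathbb R^n$. Let $\Lambda$ be the gap, per time step, of the Fokker–Planck diffusion with the same stationary density. The inequality $\delta\le\Lambda$ is classical. We prove the converse $\Lambda\le C\delta(n+\log(1/\delta))$, and the same bound for every eigenvalue that is sufficiently close to one. For an empirical measure of $s\ge2$ points, $n$ can be replaced by $\min\{n,\log s\}$. We then construct examples showing that the gap estimate, combined with the trivial bound $\Lambda\le1$, is optimal up to absolute constants for all $n$, $s$ and $\delta$. In particular, there are smooth compactly supported densities with $\Lambda\ge c$ and $\delta\le C/n$, also on large compact convex kernel domains.

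## 1. Introduction

Diffusion maps (DM) [9] represent a dataset by the leading eigenfunctions of a random walk. These coordinates are usually interpreted through a limit: as the scale of the kernel shrinks, the walk approaches a continuous diffusion, whose slow modes describe clusters and bottlenecks. Computations, however, are performed at one positive scale, and often on data that lie on no manifold. Recent studies of the usual kernels beyond manifolds include [5,10].

Bermanis, Wolf and Averbuch [4] proposed to model the data by a measure $\mu$, and introduced the measure-based Gaussian correlation (MGC) kernel for this purpose. The construction was developed further in [3,15]. They showed that the transition operator $P_\varepsilon$ has eigenvalues $1=\lambda_0\ge\lambda_1\ge\dots\ge0$. When $\mu$ has a $C^4$ density $q$, they also showed [4, Theorem 3.5] that

$$\lim_{\varepsilon\to0}\frac{g-P_\varepsilon g}{\varepsilon}=-\frac12\big(\Delta g+\langle\nabla\log q,\nabla g\rangle\big)\tag{1.1}$$

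for smooth $g$, at points where $q>0$. Their examples include singular and finite measures at a fixed scale, where they read the potential of the diffusion from its stationary density $\nu_\varepsilon$. This density is smooth for every $\mu$. It is therefore natural to replace $q$ by $\nu_\varepsilon$ in Eq. (1.1), and to ask whether the resulting operator describes the MGC spectrum without any limit. We write $\Lambda_k$ for $\varepsilon$ times its $k$-th eigenvalue. The question is whether $1-\lambda_k$ is comparable to $\Lambda_k$.

The same quantities occur in other fields. On the kernel domain $\mathbb R^n$, the MGC walk is one of the two marginal chains of the proximal sampler [13,8]. Its eigenvalue $\lambda_1$ is the squared maximal correlation between $X\sim\mu$ and an observation of $X$ in Gaussian noise [11]. The inequality $1-\lambda_k\le\Lambda_k$ follows from the Gaussian Poincaré inequality, and this step underlies the estimates for Gaussian convolutions in [2,7]. In the other direction, [8,11,18] bound $1-\lambda_1$ from below by means of a Poincaré inequality for $\mu$ itself. For log-concave $\mu$, combining this with the monotonicity theorem of Klartag and Putterman [12] gives $\Lambda_1\le2(1-\lambda_1)$ in every dimension. These results give nothing for a finite dataset or for separated clusters, since such measures satisfy no Poincaré inequality. We are not aware of an earlier converse for general measures, or of an example in which it depends on the dimension.

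In this paper, we find the exact order of the loss. On the kernel domain $\mathbb R^n$, among compactly supported measures with $1-\lambda_1\le\delta$, the largest possible $\Lambda_1$ is of order

$$\min\Big\{1,\ \delta\Big(n+\log\frac1\delta\Big)\Big\}.$$

Among empirical measures of at most $s$ points, the same holds with $\min\{n,\log s\}$ in place of $n$. The upper bound extends to all eigenvalues near one. The main example has a cluster that the MGC walk leaves with probability $O(1/n)$ per step, although the Fokker–Planck diffusion relaxes in $O(1)$ steps. This cluster has exponentially small mass.

The upper bound uses the contact-set argument of Alexandrov, Bakelman and Pucci, in the sliding form familiar from Savin [16]. The example combines Shannon's random coding [17] with the "crushed ice" effect [14], in which many absorbing bodies of small total volume produce a large eigenvalue.

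Section 2 fixes the notation. Section 3 states the results and proves the upper bound. The extremal measures are constructed in Section 4, and the technical proofs appear in Appendix A.

## 2. Problem setup

Let $\mu$ be a compactly supported probability measure on $\mathbb R^n$. The kernel domain $\Omega\supseteq\operatorname{supp}\mu$ is a closed convex set with nonempty interior, possibly $\mathbb R^n$. For an integer $s\ge2$, let $\mathcal M_{n,s}$ consist of the finitely supported probability measures whose atoms all have mass at least $1/s$. It contains every empirical measure of at most $s$ points, where repetitions are allowed. Let $\mathcal M_{n,\infty}$ consist of all compactly supported probability measures. In both cases we put

$$d\triangleq\min\{n,\log s\}.$$

The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. We write $[x]$ for the unit mass at $x$, and we identify densities with measures.

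### 2.1. The two diffusions

The MGC kernel, its degrees and its transition operator are defined in [4] by

$$\tilde k_\varepsilon(y,y')\triangleq\int e^{-(|y-x|^2+|y'-x|^2)/\varepsilon}d\mu(x),\qquad\nu_\varepsilon(y)\triangleq\int_\Omega\tilde k_\varepsilon(y,y')\,dy',$$

$$P_\varepsilon g(y)\triangleq\frac1{\nu_\varepsilon(y)}\int_\Omega\tilde k_\varepsilon(y,y')g(y')\,dy'.$$

We compare $I-P_\varepsilon$ with

$$L_\varepsilon\triangleq-\frac\varepsilon2\big(\Delta+\langle\nabla\log\nu_\varepsilon,\nabla\,\cdot\,\rangle\big).$$

More precisely, $L_\varepsilon$ is the self-adjoint operator on $L^2(\Omega,\nu_\varepsilon)$ given by the form $\frac\varepsilon2\int_\Omega|\nabla g|^2\nu_\varepsilon$ on $H^1(\Omega,\nu_\varepsilon)$. The min–max eigenvalues of the two operators are denoted by $1-\lambda_k$ and $\Lambda_k$, $k\ge0$.

These numbers do not change when $\mu$, $\Omega$ and $\sqrt\varepsilon$ are dilated together. Hence, **we take $\varepsilon=2$ in all proofs** and omit the subscript.

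Let $\gamma$ be the density of a standard Gaussian vector $Z$ in $\mathbb R^n$, and let $\gamma_x\triangleq\gamma(\cdot-x)$. Define

$$d\bar\mu(x)\triangleq\gamma_x(\Omega)\,d\mu(x),\qquad d\pi(x,y)\triangleq\gamma_x(y)1_\Omega(y)\,dy\,d\bar\mu(x).$$

After dropping a constant factor, $\nu=\bar\mu*\gamma$ on $\Omega$. Expanding the square gives

$$\langle g,(I-P)g\rangle_\nu=\int\big(g(y)-f(x)\big)^2d\pi,\qquad\text{where }f(x)=\frac1{\gamma_x(\Omega)}\int_\Omega g\,\gamma_x.\tag{2.1}$$

If $\Omega=\mathbb R^n$, then $\pi$ is the law of $(X,Y)$, where $X\sim\mu$ is independent of $Z$ and $Y=X+Z$. Since $\mathbb Ee^{|Z|^2/4}=2^{n/2}$, we have

$$\mathbb P(|Z|^2>M)\le e^{-M/8},\qquad M\ge8n.\tag{2.2}$$

### 2.2. Functional inequalities

A probability measure $\theta$ has Poincaré constant at most $K$ if $\operatorname{Var}_\theta g\le K\int|\nabla g|^2d\theta$ for all $g$. It has log-Sobolev constant at most $K$ if $\operatorname{Ent}_\theta g^2\le2K\int|\nabla g|^2d\theta$ for all $g$. For a finite measure, these constants refer to its normalization. Thus, $1/\Lambda_1$ is the Poincaré constant of $\nu$ on $\Omega$. We use the following standard facts [1].

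- The Poincaré constant is at most the log-Sobolev constant.
- A Gaussian with covariance $KI$, conditioned on a convex set of positive volume, has log-Sobolev constant at most $K$.
- Each of the two constants equals the maximum over the factors for a product, and is at most their sum for a convolution.

The next lemma is a standard form of the log-Sobolev inequality.

**Lemma 2.1.** *If $\theta$ has log-Sobolev constant at most $K$, $0\le V\le1$ and $b>0$, then*

$$b\int Vg^2d\theta\le2K\int|\nabla g|^2d\theta+e^b\int V\,d\theta\int g^2d\theta.$$

**Proof.** The entropy inequality bounds the left side by $\operatorname{Ent}_\theta g^2+\log\big(\int e^{bV}d\theta\big)\int g^2d\theta$. By convexity, $e^{bV}\le1+e^bV$, so the logarithm is at most $e^b\int V\,d\theta$. $\square$

## 3. Measure-based diffusion at a fixed scale

Section 3.1 compares the two operators for every measure. Section 3.2 shows that the resulting bound on the gap cannot be improved.

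### 3.1. Spectral comparison

Since $I-P$ is bounded and $L$ is not, the high frequencies of $L$ must be truncated. Theorem 3.1 shows that truncation at any level above $8d$ suffices.

**Theorem 3.1.** *Let $\Omega=\mathbb R^n$, $2\le s\le\infty$, $\mu\in\mathcal M_{n,s}$ and $M\ge8d$. For every $\varepsilon>0$, as quadratic forms on $L^2(\nu_\varepsilon)$,*

$$I-P_\varepsilon\le L_\varepsilon,\qquad L_\varepsilon(M+L_\varepsilon)^{-1}\le C\big(I-P_\varepsilon+e^{-M/8}I\big).$$

**Corollary 3.2.** *There is an absolute constant $c_0>0$ with the following property. If $\Omega=\mathbb R^n$, $\mu\in\mathcal M_{n,s}$, $0<\delta\le c_0$ and $1-\lambda_k\le\delta$, then*

$$1-\lambda_k\le\Lambda_k\le C\delta\Big(d+\log\frac1\delta\Big).$$

**Proof.** Take $M=8(d+\log(1/\delta))$. The min–max principle gives $1-\lambda_k\le\Lambda_k$ and $\Lambda_k/(M+\Lambda_k)\le2C\delta$. When $2C\delta\le1/2$, it follows that $\Lambda_k\le4C\delta M$. $\square$

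Theorem 3.1 follows from Lemma 3.3, which replaces a function that is nearly preserved by the walk with a function of small gradient.

**Lemma 3.3.** *Under the assumptions of Theorem 3.1, let $f\in L^2(\mu)$ and $g\in L^2(\nu)$, and put*

$$D\triangleq\mathbb E\big(g(Y)-f(X)\big)^2,\qquad D^*\triangleq D+e^{-M/8}\|f\|_\mu^2.$$

*There is $u\in H^1(\nu)$ such that $M\|g-u\|_\nu^2+\|\nabla u\|_\nu^2\le CMD^*$.*

The case $d=\log s$ is a direct computation, which appears in Appendix A.2. Assume now that $M\ge8n$. The obvious choice $u=\mathbb E[f(X)\mid Y]$ fails, since it can be arbitrarily steep where the Gaussian tail of a heavy distant point overtakes a light nearby point. We cut out the region where such tails dominate. Put $R\triangleq\sqrt M\ge2$ and

$$\nu^{(a)}(y)\triangleq\int_{|x-y|\le a}\gamma_x(y)\,d\mu(x),$$

$$E\triangleq\{\nu\ge2\nu^{(R)}\},\qquad F\triangleq\{\nu\ge100\,\nu^{(2R)}\},\qquad U\triangleq\{y:\operatorname{dist}(y,F)<1/R\}.$$

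The cutoff will vary only on $U$. A neighborhood of an arbitrary small set can be large, but Lemma 3.4 shows that this does not happen here. Its proof appears in Appendix A.1.

**Lemma 3.4.** *If $M\ge8n$, then $\gamma_x(U)\le4\gamma_x(E)+e^{-M/8}$ for every $x\in\mathbb R^n$.*

**Proof of Lemma 3.3 for $M\ge8n$.** On $E$ we have $\nu\le2(\nu-\nu^{(R)})$. By Eq. (2.2) and the independence of $X$ and $Z$,

$$\int_Eg^2\nu\le2\,\mathbb E\big[g(Y)^21_{|Z|>R}\big]\le4D^*.$$

Therefore,

$$\int f(x)^2\gamma_x(E)\,d\mu(x)=\mathbb E\big[f(X)^21_E(Y)\big]\le2D+8D^*\le10D^*.$$

Lemma 3.4 now gives

$$\int_Ug^2\nu\le2D+2\int f(x)^2\gamma_x(U)\,d\mu(x)\le82D^*.\tag{3.1}$$

Choose a smooth $\chi$ with $0\le\chi\le1$ and $|\nabla\chi|\le1$ that equals one on $B(0,2R)$ and vanishes outside $B(0,3R)$. The truncated Gaussian $\tilde\gamma\triangleq\chi^2\gamma$ satisfies

$$|\nabla\tilde\gamma|\le(2+3R)\chi\gamma\le4R\sqrt{\gamma\tilde\gamma}.\tag{3.2}$$

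Define

$$\tilde\nu\triangleq\mu*\tilde\gamma,\qquad G\triangleq\frac{(f\mu)*\tilde\gamma}{\tilde\nu},\qquad J(y)\triangleq\int\big(f(x)-g(y)\big)^2\gamma_x(y)\,d\mu(x),$$

so that $\int J=D$. The set $F^c$ is bounded, and $\tilde\nu\ge\nu^{(2R)}>\nu/100$ on it. By continuity, $\tilde\nu>0$ on its closure, so $G$ is smooth near this closure. Jensen's inequality gives $(G-g)^2\tilde\nu\le J$, and hence

$$(G-g)^2\nu\le100J\quad\text{on }F^c.\tag{3.3}$$

Furthermore, $\tilde\nu(y)\nabla G(y)=\int(f(x)-G(y))\nabla\tilde\gamma(y-x)\,d\mu(x)$. By Eq. (3.2) and the Cauchy–Schwarz inequality,

$$|\nabla G|^2\tilde\nu\le16M\int\big(f(x)-G\big)^2\gamma_x\,d\mu(x)\le32M\big(J+(G-g)^2\nu\big).$$

Consequently,

$$|\nabla G|^2\nu\le CMJ\quad\text{on }F^c.\tag{3.4}$$

Let $\zeta\triangleq\min\{1,R\operatorname{dist}(\cdot,F)\}$ and $u\triangleq\zeta G$, with $u=0$ where $\zeta=0$. This function is Lipschitz and compactly supported. Both $1-\zeta$ and $\nabla\zeta$ vanish almost everywhere outside $U$, and $|\nabla\zeta|\le R$. Thus,

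$$\|u-g\|_\nu^2\le2\int_{F^c}(G-g)^2\nu+2\int_Ug^2\nu,$$

$$\|\nabla u\|_\nu^2\le2\int_{F^c}|\nabla G|^2\nu+4M\int_{F^c}(G-g)^2\nu+4M\int_Ug^2\nu.$$

The lemma follows from Eqs. (3.1), (3.3) and (3.4). $\square$

**Proof of Theorem 3.1.** The first inequality is obtained from Eq. (2.1) by applying the Poincaré inequality to each $\gamma_x$. For the second, the spectral theorem gives

$$M\langle g,L(M+L)^{-1}g\rangle_\nu=\min_{u\in H^1(\nu)}\big(M\|g-u\|_\nu^2+\|\nabla u\|_\nu^2\big).$$

Apply Lemma 3.3 with the function $f$ from Eq. (2.1). Then $D=\langle g,(I-P)g\rangle_\nu$ and $\|f\|_\mu\le\|g\|_\nu$. $\square$

**Remark 3.5.** For $M\ge8n$, Theorem 3.1 also holds on every convex $\Omega$ that contains the $\sqrt{M\varepsilon/2}$-neighborhood of $\operatorname{supp}\mu$. The proof of the first inequality is unchanged. For the second, extend $g$ by zero, take $f$ from Eq. (2.1), and apply Lemma 3.3 to $\bar\mu$, whose normalization is immaterial. By Eq. (2.2), the extension adds at most $e^{-M/8}\|f\|_{\bar\mu}^2$ to $D$. Also, $\|f\|_{\bar\mu}^2\le2\int f^2d\pi\le2\|g\|_\nu^2$. It remains to restrict $u$ to $\Omega$.

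### 3.2. Optimality

Theorem 3.6 shows that the dimension must appear in Corollary 3.2, even for smooth densities on compact kernel domains, which is the setting of [4].

**Theorem 3.6.** *There are absolute constants $C_1\ge1$ and $c>0$ with the following property. Let $n\ge2$, $\varepsilon>0$ and $e^{-n}\le\delta\le1$. There is a probability measure supported in $B(0,C_1\sqrt{n\varepsilon})$ such that, on every closed convex kernel domain containing this ball,*

$$1-\lambda_1\le C_1\delta,\qquad\Lambda_1\ge c\min\{1,n\delta\}.$$

*The measure can be chosen to have a $C^\infty$ density. It can also be chosen as an empirical measure of $s$ points, for any $s\ge e^{C_1n}$.*

The proof is given in Section 4.2 and Appendix A.4. The choice $\delta=1/n$ yields a bounded random vector $X$ such that $X+Z$ has Poincaré constant $O(1)$, while the maximal correlation between $X$ and $X+Z$ is $1-O(1/n)$. Together with a two-point example, the theorem determines the worst case in all three parameters.

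**Theorem 3.7.** *Let $\Omega=\mathbb R^n$, $n\ge1$, $2\le s\le\infty$, $\varepsilon>0$ and $0<\delta\le1$. Up to absolute multiplicative constants,*

$$\sup\{\Lambda_1:\mu\in\mathcal M_{n,s},\ 1-\lambda_1\le\delta\}\asymp\min\Big\{1,\ \delta\Big(\min\{n,\log s\}+\log\frac1\delta\Big)\Big\}.$$

*The lower bound is attained by empirical measures of at most $s$ points.*

**Proof.** A coordinate of $Y$ has variance at least one, so $\Lambda_1\le1$. This proves the upper bound for $\delta>c_0$, since $d\ge\log2$. For $\delta\le c_0$, combine it with Corollary 3.2.

Proposition 4.2 below bounds the supremum from below by $c\delta\log(e/\delta)$. It remains to bound it from below by $c\min\{1,d\delta\}$. Put $n'=\lfloor d/C_1\rfloor$. If $n'<2$ or $\delta/C_1<e^{-n'}$, then $d\le C\log(e/\delta)$, and Proposition 4.2 suffices.

Otherwise, apply Theorem 3.6 in dimension $n'\le n$ with the parameter $\delta/C_1$. Since $e^{C_1n'}\le s$, we can use an empirical measure of at most $s$ points. Embed it in $\mathbb R^n$. This multiplies $\nu$ by a standard Gaussian in the new coordinates, so $\Lambda_1$ is unchanged. Test functions of the old coordinates show that $1-\lambda_1$ does not increase. Finally, $n'\ge d/(2C_1)$. $\square$

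## 4. Geometric examples

In both examples the measure splits into two parts that the walk rarely confuses. We quantify this by the overlap

$$\operatorname{ov}(\mu',\mu'')\triangleq\int_{\mathbb R^n}\min\{\mu'*\gamma,\ \mu''*\gamma\}.$$

**Lemma 4.1.** *Let $\mu=\mu'+\mu''$, where both parts are positive measures of mass at least $w$. If $\gamma_x(\Omega)\ge1/2$ on $\operatorname{supp}\mu$, then $1-\lambda_1\le32\operatorname{ov}(\mu',\mu'')/w$.*

**Proof.** Split $\pi=\pi'+\pi''$ accordingly. Each part has mass at least $w/4$. If $g$ is the indicator of $\{\mu'*\gamma>\mu''*\gamma\}$, then

$$\int(g-1)^2d\pi'+\int g^2d\pi''\le\operatorname{ov}.$$

For each $x$, the mean $f(x)$ in Eq. (2.1) is the best constant approximation of $g$. Hence, $\langle g,(I-P)g\rangle_\nu\le\operatorname{ov}$. For every constant $a$,

$$\int_\Omega(g-a)^2\nu\ge\frac w8\big((1-a)^2+a^2\big)-\operatorname{ov}\ge\frac w{16}-\operatorname{ov}.$$

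If $\operatorname{ov}\le w/32$, the Rayleigh quotient of $g$ gives the claim. Otherwise, it follows from $\lambda_1\ge0$. $\square$

### 4.1. Two points

The logarithmic term is already present in a mixture of two Gaussians. Poincaré constants of such mixtures are well studied [6], and we include a short proof of the estimate that we need.

**Proposition 4.2.** *Let $\Omega=\mathbb R^n$ and $0<\delta\le1$. For a suitable $x$, the measure $\frac12([x]+[-x])$ satisfies $1-\lambda_1\le\delta$ and $\Lambda_1\ge c\delta\log(e/\delta)$.*

**Proof.** Choose $x$ so that $v\triangleq\int\min\{\gamma_x,\gamma_{-x}\}$ equals $\delta/32$. Lemma 4.1 gives $1-\lambda_1\le\delta$. Let $a_\pm=\int g\,\gamma_{\pm x}$ and $b=\log(1/v)$. Lemma 2.1, with $V=\min\{1,\gamma_{\mp x}/\gamma_{\pm x}\}$, and the Gaussian Poincaré inequality give

$$b\int(g-a_\pm)^2\min\{\gamma_x,\gamma_{-x}\}\le3\int|\nabla g|^2\gamma_{\pm x}.$$

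Therefore, $vb(a_+-a_-)^2\le12\|\nabla g\|_\nu^2$. Since $vb\le1$,

$$\operatorname{Var}_\nu g\le\|\nabla g\|_\nu^2+\frac14(a_+-a_-)^2\le\frac4{vb}\|\nabla g\|_\nu^2.\qquad\square$$

### 4.2. A cluster with many small exits

Proposition 4.3 provides the measure behind Theorem 3.6. Appendix A.4 then makes it finite or smooth, and restricts the kernel domain.

**Proposition 4.3.** *Let $n\ge2$ and $e^{-n}\le\delta\le1$. There is a probability measure $\mu=\mu'+\mu''$ supported in $B(0,C\sqrt n)$ such that:*

1. *$\mu'$ has mass $w\in[e^{-Cn},1/2]$, and $\operatorname{ov}(\mu',\mu'')\le C\delta w$;*
2. *$\mu*\gamma$ has Poincaré constant at most $C(1+1/(n\delta))$.*

The measure consists of a cluster, many channels and a sink. The channels dominate the cluster inside small balls that together cover a fraction of order $\delta$ of it. The MGC walk tests one location per step, so it leaves the cluster at a rate of order $\delta$. A continuous path meets these balls about $n$ times more often. The channels then lead it to the sink, so they create no slow modes of their own.

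Put $m=n-1$ and write points of $\mathbb R^n$ as $(y,\tau)\in\mathbb R^m\times\mathbb R$. Let $\gamma^{(m)}$ and $\varphi$ be the standard Gaussian densities on the two factors. Notice that $\delta\ge e^{-2m}$. Fix

$$\sigma=10^4,\quad\kappa=\frac{\sigma^2}{\sigma^2-1},\quad r=5\sqrt m,\quad T=9\sigma\sqrt m,\quad W=e^{T+9\sigma^2m}.$$

**The cluster.** Let $\alpha$ be the Gaussian $\mathcal N(0,(\sigma^2-1)I_m)$ conditioned on $B(0,2\sigma\sqrt m)$. Put $p\triangleq\alpha*\gamma^{(m)}$, and let $p_0$ be the density of $\mathcal N(0,\sigma^2I_m)$. By Markov's inequality,

$$p\le2p_0,\qquad p\big(B(0,2\sigma\sqrt m)\big)\ge3/4.\tag{4.1}$$

The cluster is $\mu_{\rm cl}\triangleq\alpha\otimes[0]$. Its smoothed density $\nu_{\rm cl}=p\otimes\varphi$ has log-Sobolev constant at most $\sigma^2$.

**The exits.** For $|z|\le3\sigma\sqrt m$, let $B_z\triangleq B(z,r)\subset\mathbb R^m$, and denote its volume by $|B|$. Since $\sigma^{-2}+\kappa^{-1}=1$, completing the square gives

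$$h_z(y)\triangleq2p_0(y)\exp\frac{r^2-|y-z|^2}{2\kappa}=\omega_z\,\gamma^{(m)}(y-z/\kappa),\qquad\omega_z=2\sigma^{-m}\exp\frac{r^2-|z|^2/\sigma^2}{2\kappa}.$$

In particular, $p\le h_z$ on $B_z$. The bound $|B|\le(2\pi er^2/m)^{m/2}$ implies $p(B_z)\le2(25e)^{m/2}\sigma^{-m}$. Since $\sqrt{25e}/\sigma<e^{-2}/160$ and $\kappa\le2$, we obtain

$$p(B_z)\le\frac{e^{-2m}}{80}\le\frac\delta{80},\qquad\frac{p(B_z)}{\omega_z}\le(25e)^{m/2}e^{-4m}\le e^{-m}.\tag{4.2}$$

For a bounded function $\Phi$ of $y$, define the Hilbert seminorm

$$\|\Phi\|_*\triangleq\sup\Big\{\int\Phi g\,\nu_{\rm cl}:\ \int g\,\nu_{\rm cl}=0,\ \int|\nabla g|^2\nu_{\rm cl}\le1\Big\}.$$

Lemma 4.4 selects exits that are evenly spread in this seminorm. It is proved by a random choice in Appendix A.3.

**Lemma 4.4.** *There are finitely many points $z_j\in B(0,3\sigma\sqrt m)$ and a function $0\le\bar N\le\delta$ such that, with $N\triangleq\sum_j1_{B_{z_j}}$,*

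- *(a) $\delta/2\le\int Np\le2\delta$;*
- *(b) $\|N-\bar N\|_*^2\le C\delta/m$;*
- *(c) $\sum_j\iint\min\{2p_0(y)\varphi(\tau),\,h_{z_j}(y)e^{\tau+1/2}\}\,dy\,d\tau\le C\delta$;*
- *(d) $\sum_j\omega_{z_j}\le10e^{13m}$.*

**The channels and the sink.** Let $\beta$ be the measure $e^t\,dt$ on $[-1,T]$, and let $\eta\triangleq\beta*\varphi$. Then

$$\varphi(\tau)\le\eta(\tau)\le e^{\tau+1/2}.\tag{4.3}$$

The lower bound follows from $\eta/\varphi\ge e^{-1/2}\int_{-1}^1e^{t(1+\tau)}dt\ge2e^{-1/2}$. The upper bound follows by extending the integral to $\mathbb R$.

The nonzero Neumann eigenvalues of $-\partial_t^2-\partial_t$ on $[-1,T]$ are $\frac14+j^2\pi^2/(T+1)^2$, $j\ge1$. Hence, $\beta$ has Poincaré constant at most $4$, and $\eta$ has Poincaré constant at most $5$. Define

$$\mu_{\rm ch}\triangleq\sum_j\omega_{z_j}[z_j/\kappa]\otimes\beta,\qquad\mu_{\rm si}\triangleq W\,[(0,T)].$$

Their smoothed densities are $\nu_{\rm ch}=\sum_jh_{z_j}\otimes\eta$ and $\nu_{\rm si}=W\gamma_{(0,T)}$.

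Consider the region $Q\triangleq\{|y|\le4\sigma\sqrt m,\ |\tau-T|\le2\}$. At least half of $\beta$ lies in $[T-1,T]$, at least $2/3$ of $\varphi$ lies in $[-1,1]$, and at least $3/4$ of $\gamma^{(m)}$ lies in $B(0,2\sqrt m)$. Thus, each $h_{z_j}\otimes\eta$ has at least a quarter of its mass in $Q$. By (d) and Eq. (4.3),

$$\nu_{\rm ch}\le10e^{13m}(2\pi)^{-m/2}e^{T+5/2}\le W(2\pi)^{-m/2}e^{-8\sigma^2m}\varphi(2)\le\nu_{\rm si}\quad\text{on }Q.\tag{4.4}$$

**Proof of Proposition 4.3.** Take $\mu'=w\mu_{\rm cl}$ and $\mu''=w(\mu_{\rm ch}+\mu_{\rm si})$, where $1/w$ is the total mass of the three pieces. By (d), $2\le1/w\le e^{Cn}$. The support lies in $B(0,10\sigma\sqrt m)$.

The overlap is subadditive in each argument. By (c) and Eqs. (4.1) and (4.3), $\operatorname{ov}(\mu_{\rm cl},\mu_{\rm ch})\le C\delta$. Splitting the space at $\tau=T/2$ gives

$$\operatorname{ov}(\mu_{\rm cl},\mu_{\rm si})\le(1+W)e^{-T^2/8}\le e^{-2m}\le\delta.$$

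This proves the first assertion.

For the second, it suffices by density to consider a smooth bounded $g$ with bounded gradient. Subtract a constant so that $\int g\,\nu_{\rm si}=0$, and put

$$\mathcal D\triangleq\int|\nabla g|^2(\nu_{\rm cl}+\nu_{\rm ch}+\nu_{\rm si}).$$

*Step 1: the sink.* The Gaussian Poincaré inequality gives $\int g^2\nu_{\rm si}\le\mathcal D$.

*Step 2: the channels.* Let $\theta$ be the normalization of one density $h_{z_j}\otimes\eta$, and let $a=\int g\,d\theta$. Since $\theta(Q)\ge1/4$, we have $a^2/4\le2\int_Qg^2d\theta+2\operatorname{Var}_\theta g$. Hence,

$$\int g^2d\theta\le8\int_Qg^2d\theta+9\operatorname{Var}_\theta g\le8\int_Qg^2d\theta+45\int|\nabla g|^2d\theta.$$

Restore the weights, sum over $j$, and use Eq. (4.4) and Step 1. This gives $\int g^2\nu_{\rm ch}\le53\mathcal D$.

*Step 3: the exits.* Fix $\tau$ and $z=z_j$. Apply Lemma 2.1 in the variable $y$, with $\theta=h_z/\omega_z$, $V=1_{B_z}p/h_z$ and $b=m$. By Eq. (4.2),

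$$m\int_{B_z}g^2p\,dy\le\int\big(2|\nabla g|^2+g^2\big)h_z\,dy.$$

Multiply the left side by $\varphi(\tau)$ and the right side by $\eta(\tau)\ge\varphi(\tau)$. Integrating in $\tau$, summing over $j$ and using Step 2, we get

$$\int Ng^2\nu_{\rm cl}\le55\mathcal D/m.\tag{4.5}$$

*Step 4: the cluster.* Let $\bar g=\int g\,\nu_{\rm cl}$. Then

$$\bar g\int N\nu_{\rm cl}=\int Ng\,\nu_{\rm cl}-\int(N-\bar N)(g-\bar g)\nu_{\rm cl}-\int\bar N(g-\bar g)\nu_{\rm cl}.$$

We bound the first term by the Cauchy–Schwarz inequality, (a) and Eq. (4.5). We bound the second by (b), and the third by the Poincaré inequality for $\nu_{\rm cl}$. The result is

$$\frac\delta2|\bar g|\le C\sqrt{\delta\mathcal D/m}+\delta\sigma\sqrt{\mathcal D}.$$

Therefore,

$$\int g^2\nu_{\rm cl}\le\bar g^2+\sigma^2\mathcal D\le C\Big(1+\frac1{m\delta}\Big)\mathcal D.$$

Adding the bounds from Steps 1 and 2 completes the proof, since $m\ge n/2$. $\square$

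## 5. Conclusion

We compared the MGC walk at a fixed scale with the Fokker–Planck diffusion of its own stationary density. On the kernel domain $\mathbb R^n$, their slow relaxation rates agree, for every compactly supported measure, up to a factor of order $n+\log(1/\delta)$, where $\delta$ is the rate of the walk. For the spectral gap, this factor is optimal throughout the range allowed by $\Lambda_1\le1$. Thus, the description in [4, Theorem 3.5] extends to fixed scales and singular measures with this loss, and smoothness of the density does not remove the loss. For an empirical measure of $s$ points, the factor is $O(\log(s/\delta))$ in every ambient dimension.

We made no attempt to optimize the constants, so the example separates the two gaps only in very high dimension. Its slow cluster has exponentially small mass. We do not know the largest possible loss when the slow mode separates two clusters of comparable mass.

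## Appendix A. Technical proofs

### A.1. Proof of Lemma 3.4

The function $\nu(y)e^{|y|^2/2}$ is the Laplace transform of a positive measure, so it is log-convex. Hence,

$$\nabla^2\log\nu\ge-I.\tag{A.1}$$

For $|\xi|\le1/R$, put $\psi(\xi)\triangleq1-\sqrt{1-M|\xi|^2}$. Then $0\le\psi\le1$. In the open ball, $\nabla^2\psi\ge MI$, and $\nabla\psi$ is a diffeomorphism from this ball onto $\mathbb R^n$. Define the smooth map

$$S(y')\triangleq y'-(\nabla\psi)^{-1}\big(\nabla\log\nu(y')\big),$$

which moves every point by less than $1/R$.

Fix $y\in U$, and let $y'$ maximize $\log\nu(\cdot)-\psi(\cdot-y)$ over the closed ball of radius $1/R$ around $y$. The maximizer is interior, because $\psi$ has infinite radial slope at the boundary. The first-order condition says that $S(y')=y$.

Put $H=\nabla^2\log\nu(y')$ and $A=\nabla^2\psi(y'-y)$. Eq. (A.1) and the second-order condition give $-I\le H\le A$. The Jacobian matrix $\nabla S(y')=I-A^{-1}H$ is similar to $I-A^{-1/2}HA^{-1/2}$, whose eigenvalues lie in $[0,1+1/M]$. Therefore,

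$$|\det\nabla S(y')|\le e^{n/M}\le e^{1/8}.$$

Next, we show that $y'\in E$. Choose $y''\in F$ with $|y''-y|<1/R$. By maximality, $\nu(y')\ge e^{-1}\nu(y'')$. If $|x'-y'|\le R$, then $|x'-y''|\le R+2/R\le2R$, and

$$\gamma_{x'}(y'')\ge e^{-2-2/M}\gamma_{x'}(y')\ge e^{-5/2}\gamma_{x'}(y').$$

Consequently,

$$\nu(y')\ge100e^{-1}\nu^{(2R)}(y'')\ge100e^{-7/2}\nu^{(R)}(y')\ge2\nu^{(R)}(y').$$

We have shown that $U\subseteq S(E_0)$, where $E_0\triangleq\{y'\in E:|\det\nabla S(y')|\le e^{1/8}\}$. If $|S(y')-x|\le R$, then $\gamma_x(S(y'))\le e^{9/8}\gamma_x(y')$. By the area formula,

$$\gamma_x\big(U\cap B(x,R)\big)\le\int_{E_0}1_{|S(y')-x|\le R}\,\gamma_x(S(y'))\,|\det\nabla S(y')|\,dy'\le e^{5/4}\gamma_x(E).$$

Since $e^{5/4}<4$, Eq. (2.2) completes the proof. $\square$

### A.2. Proof of Lemma 3.3 for $M\ge8\log s$

Write $\mu=\sum_iw_i[x_i]$ with $w_i\ge1/s$. Put $f_i=f(x_i)$, $a_i\triangleq w_i\gamma_{x_i}/\nu$ and $u\triangleq\sum_ia_if_i$. With $b_{ij}\triangleq\int a_ia_j\nu$, the decomposition of the conditional variance gives

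$$D=\|g-u\|_\nu^2+\frac12\sum_{i,j}b_{ij}(f_i-f_j)^2.\tag{A.2}$$

Differentiation gives $\nabla u=\frac12\sum_{i,j}a_ia_j(f_i-f_j)(x_i-x_j)$. By Jensen's inequality,

$$\|\nabla u\|_\nu^2\le\frac14\sum_{i,j}b_{ij}(f_i-f_j)^2|x_i-x_j|^2.$$

By Eq. (A.2), the pairs with $|x_i-x_j|^2\le2M$ contribute at most $MD$. For $i\ne j$, we have $\nu\ge2\sqrt{w_iw_j\gamma_{x_i}\gamma_{x_j}}$, and therefore

$$b_{ij}\le\frac12\sqrt{w_iw_j}\,e^{-|x_i-x_j|^2/8}\le\frac s2\,w_iw_j\,e^{-|x_i-x_j|^2/8}.$$

The function $te^{-t/8}$ decreases for $t\ge8$, and $2M\ge16\log2>8$. Also, $\sum_{i,j}w_iw_j(f_i-f_j)^2\le2\|f\|_\mu^2$. Hence, the remaining pairs contribute at most

$$\frac12Mse^{-M/4}\|f\|_\mu^2\le\frac12Me^{-M/8}\|f\|_\mu^2.$$

Finally, $\|g-u\|_\nu^2\le D$ by Eq. (A.2). $\square$

### A.3. Proof of Lemma 4.4

Let $\{z_j\}$ be a Poisson process of intensity $\delta/|B|$ on $B(0,3\sigma\sqrt m)$, and let $\bar N\triangleq\mathbb EN$. Then $0\le\bar N\le\delta$, and $\bar N=\delta$ on $B(0,2\sigma\sqrt m)$. By Fubini's theorem, $\int p(B_z)\,dz\le|B|$. We show that each of the four properties fails with probability at most $1/5$.

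(a) By Eq. (4.1), the mean of $\int Np$ lies in $[3\delta/4,\delta]$. By Eq. (4.2), its variance is

$$\frac\delta{|B|}\int p(B_z)^2dz\le\frac{\delta^2}{80}.$$

Hence, a deviation larger than $\delta/4$ has probability at most $1/5$.

(b) Let $g$ be admissible in the definition of $\|\cdot\|_*$, so that $\int g^2\nu_{\rm cl}\le\sigma^2$. Lemma 2.1, with $V=1_{B_z}$ and $b=m$, gives $\int1_{B_z}g^2\nu_{\rm cl}\le3\sigma^2/m$. By the Cauchy–Schwarz inequality, $\|1_{B_z}\|_*^2\le3\sigma^2p(B_z)/m$. The variance formula for Poisson sums, applied in an orthonormal basis, yields

$$\mathbb E\|N-\bar N\|_*^2=\frac\delta{|B|}\int\|1_{B_z}\|_*^2\,dz\le\frac{3\sigma^2\delta}m.$$

(c) Put $\vartheta=\kappa m/r^2\le2/25$. For every $a>0$ and $y\in\mathbb R^m$, integration over level sets gives

$$\int_{\mathbb R^m}\min\big\{1,ae^{(r^2-|y-z|^2)/(2\kappa)}\big\}dz=|B|\int_0^1\Big(1+\frac{2\kappa}{r^2}\log\frac at\Big)_+^{m/2}dt\le|B|\int_0^1\Big(\frac at\Big)^\vartheta dt\le2|B|a^\vartheta.$$

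Take $a=e^{\tau+1/2}/\varphi(\tau)$. The expectation of the sum in (c) is then at most

$$4\delta\int\varphi(\tau)^{1-\vartheta}e^{\vartheta(\tau+1/2)}d\tau\le C\delta.$$

(d) The expected number of points is at most $\sigma^m$, and $\omega_z\le2\sigma^{-m}e^{13m}$. Hence, $\mathbb E\sum_j\omega_{z_j}\le2e^{13m}$.

Markov's inequality with the factor $5$ handles (b), (c) and (d). Thus, all four properties hold together with probability at least $1/5$. $\square$

### A.4. Proof of Theorem 3.6

We first show that the Poincaré inequality survives an approximation that is accurate only on a ball.

**Lemma A.1.** *Let $\nu$ be a smooth positive density on $\mathbb R^n$ with Poincaré constant at most $K$, where $K\ge1$. Let $\hat\nu=\hat\mu*\gamma$ for a finite measure $\hat\mu$. Assume that*

$$\gamma_x\big(B(0,\rho)^c\big)\le\frac1{100K}\ \text{ on }\operatorname{supp}\hat\mu,\qquad\frac\nu2\le\hat\nu\le2\nu\ \text{ on }B(0,\rho+1).$$

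*Then the restriction of $\hat\nu$ to any convex $\Omega\supseteq B(0,\rho+1)$ has Poincaré constant at most $35K$.*

**Proof.** Let $0\le\chi\le1$ be a $1$-Lipschitz function that equals one on $B(0,\rho)$ and vanishes outside $B(0,\rho+1)$. Subtract a constant from $g$ so that $\int\chi g\,\nu=0$. Put

$$\mathcal I=\int_\Omega g^2\hat\nu,\qquad\mathcal O=\int_{\Omega\setminus B(0,\rho)}g^2\hat\nu,\qquad\mathcal D=\int_\Omega|\nabla g|^2\hat\nu.$$

The Poincaré inequality for $\chi g$ gives

$$\mathcal I-\mathcal O\le2K\int|\nabla(\chi g)|^2\nu\le8K(\mathcal D+\mathcal O).$$

Conditioning $\gamma_x$ on $\Omega$ cannot increase the probability of $B(0,\rho)^c$. Apply Lemma 2.1 to each conditioned Gaussian, with $V=1_{B(0,\rho)^c}$ and $b=1$, and integrate in $x$. This gives $\mathcal O\le2\mathcal D+e\,\mathcal I/(100K)$. Hence,

$$\mathcal I\le8K\mathcal D+9K\mathcal O\le26K\mathcal D+\mathcal I/4.\qquad\square$$

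**Proof of Theorem 3.6.** Let $\mu=\mu'+\mu''$ and $w$ be given by Proposition 4.3, and put $\nu=\mu*\gamma$. Its Poincaré constant is at most $K=C(1+1/(n\delta))\le Ce^n$. By Eq. (2.2), there is $\rho\le C\sqrt n$ such that $\gamma_x(B(0,\rho)^c)\le1/(100K)$ for all $x$ within distance one of $\operatorname{supp}\mu$. On $B(0,\rho+1)$ we have

$$\nu\ge(2\pi)^{-n/2}e^{-Cn}.\tag{A.3}$$

Draw $s$ independent points from $\mu$, recording which of the two parts produced each point. Let $\mu_s=\mu_s'+\mu_s''$ be the resulting empirical measure. At every frequency, the characteristic functions of $\mu_s$ and $\mu$ differ by at most $s^{-1/2}$ in expected absolute value. Fourier inversion therefore gives

$$\mathbb E\,\sup|\mu_s*\gamma-\nu|\le(2\pi)^{-n/2}s^{-1/2}.$$

By concavity of the minimum, $\mathbb E\operatorname{ov}(\mu_s',\mu_s'')\le\operatorname{ov}(\mu',\mu'')$. The mass of $\mu_s'$ has mean $w\ge e^{-Cn}$ and variance at most $1/s$. Use Eq. (A.3) and the inequalities of Markov and Chebyshev. If $C_1$ is large enough and $s\ge e^{C_1n}$, then some sample satisfies all of the following:

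- $|\mu_s*\gamma-\nu|\le\nu/10$ on $B(0,\rho+1)$;
- $\operatorname{ov}(\mu_s',\mu_s'')\le C\delta w$;
- both parts have mass at least $w/2$.

To obtain a smooth density, convolve both parts with a smooth probability density supported in a ball around the origin. As the radius of this ball tends to zero, their Gaussian convolutions converge uniformly and in $L^1$. For a small radius, the three properties therefore persist with $\nu/5$ in place of $\nu/10$ and a larger $C$.

Let $\tilde\mu$ be either the empirical measure or its smooth version, and let $\Omega\supseteq B(0,\rho+1)$ be closed and convex. Then $\gamma_x(\Omega)\ge0.99$ on $\operatorname{supp}\tilde\mu$, so Lemma 4.1 gives $1-\lambda_1\le C\delta$. The degree function of $\tilde\mu$ is $\hat\mu*\gamma$, where $d\hat\mu(x)=\gamma_x(\Omega)\,d\tilde\mu(x)$. It lies between $\nu/2$ and $2\nu$ on $B(0,\rho+1)$. By Lemma A.1,

$$\Lambda_1\ge\frac1{35K}\ge c\min\{1,n\delta\}.$$

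Enlarging $C_1$ if necessary completes the proof. $\square$
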